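# LANGUAGE GENERATION IN THE LIMIT WITH REPLAY: A TRANSFINITE CHARACTERIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *language generation in the limit* (Kleinberg and Mullainathan, 2024), an algorithm reads an enumeration of an unknown language and must eventually produce only unseen strings of that language. Racca, Valko, and Sanyal (2026) model training on synthetic data by letting the adversary *replay* the algorithm's outputs, and they show that replay can make generation impossible. Two neighboring problems have since been characterized by attaching finite data to each language: non-uniform generation with replay (Anonymous, 2026), and generation in the limit without replay (Li, Han, Jiang, and Gao, 2026).

We characterize generation in the limit with replay for arbitrary collections. Each language receives a well-ordered list of finite witnesses, and an error made after the current witness has appeared forces a move down the list. We prove that the ordinals are unavoidable. No countable ordinal bounds the required lengths, and no criterion of the earlier form is correct for all Borel collections. We also show that generation with replay simulates every analytic infinite game. Consequently, ZFC cannot prove that every Borel collection has either a generator or one adversary defeating all generators, although it proves this without replay. Finally, randomization overcomes replay with arbitrarily high probability whenever witnesses of bounded size suffice without replay, and this boundedness assumption cannot be dropped.

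## 1 INTRODUCTION

Text written by a language model can return as its training data. We ask exactly when a model can still learn to generate correctly in that situation. In the framework of Kleinberg and Mullainathan (2024), an adversary selects a target $L$ from a known collection $\mathcal C$ of infinite languages and enumerates it. The algorithm answers each input with a string. It *generates in the limit* if all but finitely many answers are strings of $L$ that have not yet been inputs.

Racca, Valko, and Sanyal (2026) allowed the adversary to insert earlier outputs into the enumeration, whether or not they belong to $L$. They proved that every countable collection remains generatable in the limit, and they constructed an uncountable collection for which replay destroys generatability. Two stronger guarantees, which bound the number of examples needed, are now understood under replay. Uniform generation is unaffected (Racca et al., 2026). Non-uniform generation was characterized by Anonymous (2026), using intersections of languages that have each been enlarged by a finite set. For generation in the limit itself, no characterization was known.

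There is a natural candidate. Without replay, Li, Han, Jiang, and Gao (2026) showed that generation in the limit is governed by a finite *witness* inside each language. One might expect finite witnesses and finite enlargements together to handle replay. The difficulty is that outputs destroy evidence. If the algorithm outputs a string before receiving it, no later occurrence of that string reveals whether it belongs to the target. Generating correctly for one possible target can therefore erase the witness of another. We show that this effect cannot be described by finite data, and we determine what does describe it.

### 1.1 Our Results

**Characterizing generation in the limit.** Call a string *trusted* if it first appears as an input, and *masked* if it first appears as an output. We give each language a well-ordered list of finite witnesses. We also give it a *rank*, which points into the list and depends only on the sets of trusted and masked strings. A language is *active* once its current witness has appeared.

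**Informal theorem** (Theorem 3.2). *A collection is generatable in the limit with replay if and only if witnesses and ranks can be chosen with the following properties. Receiving a string of a language never raises its rank. Whenever some language is active, there is a new string whose output raises no rank and lowers the rank of every active language that omits it.*

In particular, a generator never needs the order of its inputs. It needs only the strings that have appeared, together with one provenance bit for each.

**Finite witnesses do not suffice.** Both earlier characterizations can be written in the form

$$\text{there is a } z\in 2^{\mathbb N} \text{ such that } \Phi(z,H) \text{ holds for every } H\in\mathcal C, \tag{1}$$

where $\Phi$ is a Borel condition. Let $z$ encode a set $z_S$ for each finite sample $S$.

- For Li et al. (2026), $\Phi(z,H)$ says that there is a finite $T\subseteq H$ such that $z_S$ is an infinite subset of $H$ whenever $T\subseteq S\subseteq H$.
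- For Anonymous (2026), it says that there are a finite set $E$ and an integer $n$ such that, for every $S\subseteq H$, the set $z_S$ lies in $H\cup E$ and is infinite if $|S|\ge n$.

**Informal theorem** (Theorem 4.1). *No criterion of the form (1) characterizes generation in the limit with replay, even among Borel collections. No countable ordinal bounds the lengths of the witness lists that such collections require. Some of them have no generator that depends only on the set of inputs.*

The collections in this theorem need witnesses of only three strings when there is no replay. The last assertion shows that the provenance information cannot be discarded. Without replay, the set of inputs always suffices (Li et al., 2026).

**Universal adversaries.** A standard way to prove impossibility is to describe one adaptive adversary that defeats every generator. For Borel collections without replay, such an adversary exists whenever a generator does not. Replay changes this.

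**Informal theorem** (Corollary 5.2). *The statement that every Borel collection has either a generator or a universal adversary under replay is equivalent to analytic determinacy. It is therefore unprovable in ZFC, if ZFC is consistent.*

**Extensions.** Appendix A considers randomized generators. If witnesses of bounded size suffice without replay, then sampling outputs from large sets succeeds under replay with probability $1-\delta$, for any $\delta>0$. With unbounded witnesses, the best success probability can be exactly $1/2$. We do not characterize randomized generation in general.

### 1.2 Other Related Work

Li, Raman, and Tewari (2025) characterized uniform and non-uniform generation without replay. Li and Zhang (2026) characterized the finite collections that admit *proper* generation with replay, where the outputs are languages of the collection. Li et al. (2026) showed that certain local dimensions cannot characterize generation without replay. Our lower bound rules out the global kind of criterion that succeeds in their setting.

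Our proofs use several earlier ideas. Racca et al. (2026) introduced repeating a trusted input to avoid pollution, protecting witnesses, and the use of masking in lower bounds. Anonymous (2026) extracted a certificate from a generator by feeding it its own outputs and thinning the resulting sequences. We thin these sequences differently, so that they record a simulated history. We also use locking sequences (Blum and Blum, 1975) and a branching version of the error chains of Li et al. (2026). Lemma 4.2 is a variant of the results on non-generatable unions by Hanneke et al. (2025) and Bai et al. (2026).

Ordinal ranks are classical in fair termination (Lehmann et al., 1981) and in inductive inference (Freivalds and Smith, 1993). Bousquet et al. (2021) use ordinals and infinite games to study universal learning.

## 2 PRELIMINARIES

Fix a countably infinite universe $U$, ordered by an enumeration. A *language* is an infinite subset of $U$, and $H[n]$ denotes the set of the first $n$ strings of $H$. Collections may be uncountable. A *generator* is any function from nonempty finite input sequences to $U$. Generators are deterministic unless stated otherwise.

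**Generation under replay.** In round $t$, the generator receives $x_t$ and outputs $o_t$. Write $S_t=\{x_1,\dots,x_t\}$. A string outside $S_t$ is *unseen*, and $o_t$ is *correct* for $L$ if $o_t\in L\setminus S_t$.

A *history* is a finite transcript. When the generator is fixed, we specify a history by its inputs. A transcript is *valid* for $L$ if every $x_t$ lies in $L\cup\{o_1,\dots,o_{t-1}\}$. A *run* for $L$ is an infinite valid transcript in which every string of $L$ is an input.

Following Racca et al. (2026, Definition 3.4), we call $\mathcal C$ *generatable with replay* if one generator has only finitely many incorrect outputs on every run for every $L\in\mathcal C$. Generation *without replay* considers only runs whose inputs all lie in $L$. A generator is *set-driven* if $o_t$ depends only on $S_t$.

**Trusted and masked strings.** For a history $\sigma$, let $A(\sigma)$ and $O(\sigma)$ be its sets of trusted and masked strings. These sets are disjoint and grow as the history is extended. The history is valid for $L$ exactly when $A(\sigma)\subseteq L$.

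A *state* is a pair $(A,O)$ of disjoint finite sets. A string outside $A\cup O$ is *fresh*, so every fresh string is unseen. A generator *passes* by outputting the least trusted string, which leaves the state unchanged.

**Finite witnesses.** We use the following result.

**Theorem 2.1** (Li et al., 2026, Theorem 2.3). *A collection is generatable without replay if and only if there are finite sets $T(H)\subseteq H$ such that, for every finite $S$, the family $\{H\in\mathcal C:T(H)\subseteq S\subseteq H\}$ is empty or has infinite intersection.*

The collection has *separation width* at most $k$ if all the sets $T(H)$ can have size at most $k$.

**Descriptive set theory.** We view collections as subsets of $2^U$ with the product topology. A set is $F_\sigma$ if it is a countable union of closed sets. It is *analytic* if it is a projection of a Borel set. It is *comeager* if it contains a countable intersection of dense open sets. A tree is *well-founded* if it has no infinite branch, and $\omega_1$ is the first uncountable ordinal.

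Analytic sets are closed under projections, countable intersections, and Borel preimages. We use three further standard facts (Kechris, 1995, Sections 27, 29, and 31).

- **(F1)** The set of well-founded trees on $\mathbb N$ is not analytic.
- **(F2)** If $B$ is an analytic subset of a product of two Polish spaces, then $\{x: B_x\text{ is comeager}\}$ is analytic.
- **(F3)** Every well-founded analytic relation has countable rank.

## 3 CHARACTERIZING GENERATION IN THE LIMIT

In Theorem 2.1, a language that has shown its witness must contain every subsequent output for as long as it remains consistent. Under replay, every string that meets these demands may mask evidence needed by another language. We therefore allow a language to give up its witness and wait for a new one. Well-ordering ensures that this happens only finitely often.

**Definition 3.1** (Ranked witnesses). Assign to each $H\in\mathcal C$ an ordinal $\lambda_H$, finite sets $T_H(\alpha)\subseteq H$ for $\alpha<\lambda_H$, and a function $\rho_H$ from states to $\{\alpha:\alpha<\lambda_H\}\cup\{\infty\}$. Here $\infty$ exceeds every ordinal.

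The language $H$ is *active* at $(A,O)$ if $\alpha=\rho_H(A,O)\ne\infty$ and $T_H(\alpha)\subseteq A\cup O$. A fresh string $y$ is *admissible* for $H$ if

$$\rho_H(A,O\cup\{y\})\le\rho_H(A,O),$$

and the inequality is strict whenever $H$ is active and $y\notin H$. The assignment is a *system of ranked witnesses* if the following conditions hold.

- **(R1)** For every $H$, we have $\rho_H(\varnothing,\varnothing)\neq\infty$, and $\rho_H(A\cup\{x\},O)\le\rho_H(A,O)$ for every state and every fresh $x\in H$.
- **(R2)** At every state where some language is active, some fresh string is admissible for all $H\in\mathcal C$.

The *depth* of $\mathcal C$ is the least ordinal that bounds all $\lambda_H$ in some such system.

**Theorem 3.2.** *A collection is generatable with replay if and only if it has a system of ranked witnesses. In that case its depth is at most $\omega_1$, and it is countable if the collection is analytic.*

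Depth one corresponds to a single witness for each language. The next example recovers the existence statement of Racca et al. (2026) for countable collections.

**Example 3.3.** Let $\mathcal C=\{H_1,H_2,\dots\}$. By diagonalization, choose a set $M$ such that $K\cap M$ and $K\setminus M$ are infinite whenever $K$ is an infinite intersection of finitely many languages. Choose a finite $T_{H_i}(0)\subseteq H_i\cap M$ with at least $i$ strings, and with more strings than any finite set that is an intersection of languages among $H_1,\dots,H_i$. Set $\rho_H(A,O)=0$ if $A\subseteq H$ and $O\cap M=\varnothing$, and $\rho_H(A,O)=\infty$ otherwise.

Condition (R1) is immediate. An active language has its witness in $A$, so only finitely many languages are active. Their intersection contains the witness of the one with largest index, and is therefore infinite. Any fresh string of this intersection outside $M$ verifies (R2).

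*Proof of sufficiency in Theorem 3.2.* After each input, the generator computes the state. If no language is active, it passes. Otherwise it outputs the first string supplied by (R2).

Fix a run for $L$. The rank of $L$ starts at an ordinal. It does not increase on inputs, by (R1), or on outputs, by admissibility. Hence it is eventually equal to some fixed $\alpha$. Every string of $T_L(\alpha)$ is eventually an input, after which $L$ is active in every round. From then on, each output is fresh and admissible and does not lower the rank of $L$. Each such output therefore belongs to $L$. □

For necessity, we must remove an arbitrary generator's dependence on its history. Without replay, Li et al. (2026) do this by recomputing a simulated history from each sample. Here a simulation cannot be undone, because its outputs have already masked strings. We instead keep a single simulation and choose outputs so that the masked set identifies it.

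*Proof of necessity in Theorem 3.2.* Let $G$ generate $\mathcal C$ with replay. Call a valid history $\tau$ *locking* for $H$ if every output after $\tau$, in every extension valid for $H$, is correct. Every history valid for $H\in\mathcal C$ has a locking extension. Otherwise we could alternate between forcing an error and presenting the next string of $H$, which would give a run with infinitely many errors.

The *loop* of a nonempty history $\tau$ is the continuation that always replays the latest output. It adds no trusted strings. Call $\tau$ *productive* if its loop has infinitely many distinct outputs. This holds whenever all outputs after $\tau$ in the loop are unseen, since each output becomes the next input.

**Step 1: A tree of simulations.** We build a countable rooted tree. Each node $v$ has a history $\sigma_v$ of $G$ and a state $(A_v,O_v)$ such that

$$A(\sigma_v)\subseteq A_v,\qquad O_v\subseteq O(\sigma_v),\qquad \text{every string of } A_v\cup O_v \text{ is an input of }\sigma_v. \tag{2}$$

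The root has the empty history and the state $(\varnothing,\varnothing)$. At a node $v$ we use the following terms.

- A *sample* is a finite set $A\supseteq A_v$ disjoint from $O_v$.
- An *$A$-extension* is a history $\tau$ extending $\sigma_v$ with $A(\tau)\subseteq A$. It is *stale* if $o_t\in S_t$ in one of its rounds after $\sigma_v$.
- The sample $A$ is *spoiled* if it has a stale $A$-extension. Any sample containing a spoiled sample is spoiled.
- The sample $A$ is *live* if it has a productive $A$-extension that includes all of $A$ among its inputs and that is stale if $A$ is spoiled.

Each live sample $A$ gives one child $w$ of $v$. Fix an extension $\tau$ showing that $A$ is live. Choose a string $y_w$ that is output after $\tau$ in its loop, is not an input of $\tau$, and has not been chosen for any other node. Let $\sigma_w$ follow the loop until this output has been replayed. Set $A_w=A$ and $O_w=O_v\cup\{y_w\}$. These choices preserve (2).

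By dovetailing, we can create all nodes one at a time in a single sequence. Only finitely many strings are then excluded at each choice, so $y_w$ exists. The set $O_v$ consists of the strings chosen along the path to $v$. These strings are distinct across nodes, so $O_v$ determines $v$.

**Step 2: Enough samples are live.** We prove two claims at each node $v$.

(i) *Every nonempty unspoiled sample $A$ is live.* Append the strings of $A$ to $\sigma_v$. Every finite part of the resulting loop is an $A$-extension, so none is stale. The extended history is therefore productive.

(ii) *For each $H\in\mathcal C$ containing $A_v$, there is a finite $Q_{H,v}\subseteq H$ such that every spoiled sample $A\subseteq H$ with $Q_{H,v}\subseteq A\cup O_v$ is live.* If no sample inside $H$ is spoiled, take the empty set. Otherwise some stale extension of $\sigma_v$ is valid for $H$. Extend it to a locking history $\tau$, and let $Q_{H,v}=A(\tau)$.

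By (2), this set is disjoint from $O_v$. Hence it is contained in any sample $A$ as in the claim. Appending the strings of $A$ to $\tau$ gives a stale $A$-extension. Its loop is valid for $H$, so the locking property makes it productive.

**Step 3: Ranks.** Fix $H\in\mathcal C$ and consider the subtree of nodes $v$ with $A_v\subseteq H$. Their histories are valid for $H$. Define a counter $n(v)$, equal to $1$ at the root. A child $w$ of $v$ is *marked* if

$$H[n(v)]\subseteq A_w\cup O_v\quad\text{and}\quad \sigma_w \text{ has an output after } \sigma_v \text{ that is incorrect for } H. \tag{3}$$

Set $n(w)=n(v)+1$ if $w$ is marked, and $n(w)=n(v)$ otherwise.

No branch has infinitely many marked nodes. By (2) and (3), the union of the histories on such a branch would be a run for $H$ with infinitely many errors. We can therefore define countable ordinals

$$h(v)=\sup\{h(w)+1: w\text{ is a marked proper descendant of } v\}.$$

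A child $w$ of $v$ has $h(w)\le h(v)$, with strict inequality if $w$ is marked. For each $v$, choose $m(v)\ge n(v)$ with $Q_{H,v}\subseteq H[m(v)]$.

We use triples in lexicographic order as ranks. If $A\subseteq H$ is a sample at $v$, set

$$\rho_H(A,O_v)=\begin{cases}(h(v),0,m(v)) & \text{if } A \text{ is spoiled and } H[n(v)]\subseteq A\cup O_v,\\ (h(v),1,n(v)) & \text{otherwise.}\end{cases} \tag{4}$$

All other states have rank $\infty$. The witness of a triple with last coordinate $j$ is $H[j]$. The triples that occur form a countable well-ordered set, and we identify it with its order type $\lambda_H$.

**Step 4: Verification.** The empty state has a rank other than $\infty$. Adding a fresh string of $H$ to $A$ either preserves the value in (4) or moves it from the second case to the first. This proves (R1).

For (R2), suppose that $H_0$ is active at $(A,O)$. Then $O=O_v$ for a node $v$, and $A$ is a sample at $v$. The sample is nonempty. At the root this follows because witnesses are nonempty, and at other nodes because $A_v\ne\varnothing$.

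If $A$ is unspoiled, it is live by (i). Suppose that it is spoiled. In either case of (4), activity gives $H_0[n(v)]\subseteq A\cup O_v$, so the first case applies to $H_0$. Activity then gives $Q_{H_0,v}\subseteq A\cup O_v$, and $A$ is live by (ii).

Let $w$ be the child belonging to $A$. We show that $y_w$ is admissible for every $H$. We may assume $A\subseteq H$, since otherwise the current rank is $\infty$. The new rank $\rho_H(A,O_w)$ is at most $(h(w),1,n(w))$. If $w$ is marked for $H$, the first coordinate decreases and $y_w$ is admissible.

Suppose that $w$ is unmarked. The first case of (4) cannot apply at $(A,O_v)$, because then $\sigma_w$ would be stale and (3) would hold. Thus the old rank is $(h(v),1,n(v))$. Since $n(w)=n(v)$, the rank does not increase. If $H$ were active and $y_w\notin H$, then (3) would again hold. So $y_w$ is admissible in this case too.

Finally, suppose that $\mathcal C$ is analytic. Put $(H,w)\prec(H,v)$ when $H\in\mathcal C$ and $w$ is a proper descendant of $v$ marked for $H$. This relation is analytic and well-founded. By (F3), one countable ordinal bounds $h(v)$ for all $H$ and $v$. Hence one countable ordinal bounds all $\lambda_H$. □

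## 4 FINITE WITNESSES DO NOT SUFFICE

In this section, we show that the ordinals in Theorem 3.2 are necessary. A *tree* will mean a prefix-closed subset of $\mathbb N^{<\omega}$ containing a nonempty sequence.

**Theorem 4.1.** *There are $F_\sigma$ collections $\mathcal C_\Theta$, indexed by the well-founded trees $\Theta$, with the following properties.*

(a) *Their union has separation width at most $3$ and is generatable with replay.*

(b) *Let $\Phi\subseteq2^{\mathbb N}\times2^U$ be analytic, and suppose that every section $\Phi_z$ is a collection generatable with replay. Then some $\mathcal C_\Theta$ is contained in no section.*

(c) *The depths of the $\mathcal C_\Theta$ are countable and unbounded in $\omega_1$. Their union has depth $\omega_1$.*

(d) *Some $\mathcal C_\Theta$ cannot be generated with replay by a set-driven generator.*

If a criterion of the form (1) were correct for Borel collections, every section $\Phi_z$ would be generatable and every $\mathcal C_\Theta$ would lie in a section. Part (b) excludes this.

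### 4.1 An Unresolvable Ambiguity

Fix $k\ge2$ and disjoint infinite sets $Z_0,\dots,Z_{k-1}$ with union $Z$. For each $i$ and each finite $W\subseteq Z_i$, define the *piece*

$$\mathcal Z_{i,W}=\{D\subseteq Z: D\cap Z_i=Z_i\setminus W\}.$$

A generator that knows $i$ succeeds by outputting fresh strings of $Z_i$. The next lemma shows that this knowledge is essential. We allow randomization for later use.

**Lemma 4.2.** *Suppose that a collection $\mathcal Z$ is comeager in every piece. If a randomized generator succeeds with probability at least $s$ on every enumeration of every $D\in\mathcal Z$, then $s\le1/k$.*

*Proof.* Suppose $1/k<s'<s''<s$. A *condition* is a finite sequence of inputs from $Z$, together with a finite set of *banned* strings that are not inputs. An extension of a condition appends unbanned inputs and adds bans.

We claim that every condition has, for each $i$, an extension with the following property: after any nonempty sequence of further unbanned inputs, the last output lies in $Z_i$ with probability at least $s'$.

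Suppose the claim fails for some condition and some $i$. Let $W$ be the set of its banned strings in $Z_i$. Fix dense open subsets $\mathcal O_1,\mathcal O_2,\dots$ of $\mathcal Z_{i,W}$ whose intersection lies in $\mathcal Z$. For $j=1,2,\dots$, extend the condition as follows.

1. Append the $j$th string of $Z_i\setminus W$.
2. Append and ban strings outside $Z_i$ so that every member of the piece that contains the inputs and avoids the bans lies in $\mathcal O_j$.
3. Append unbanned inputs after which the last output lies in $Z_i$ with probability less than $s'$. This is possible because the claim fails.
4. Ban finitely many unseen strings outside $Z_i$, so that this output is an unseen, unbanned string of $Z\setminus Z_i$ with probability less than $s''-s'$.

The inputs enumerate a language of $\mathcal Z$. In infinitely many rounds, the output is correct with probability less than $s''$. However, success with probability at least $s$ implies $\liminf_t\Pr[o_t\text{ is correct}]\ge s$. This proves the claim.

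Apply the claim for $i=0,\dots,k-1$ in succession, and append one more unbanned input. The last output lies in each of $k$ disjoint sets with probability greater than $1/k$, which is impossible. □

### 4.2 The Construction

The collection will have a set $Y$ of strings that are safe for most targets. An output from another set $R_u$ makes $Y$ unusable until a *release* $r_u$ arrives. Before presenting that release, the adversary can force an output from a further set $R_v$. A tree determines how long this can continue.

A *node* is a finite sequence of pairs of positive integers. Number the nodes $0,1,2,\dots$ so that the root is $0$ and parents precede children. For a tree $\Theta$, let $\Theta^*$ consist of the nodes whose sequence of first coordinates belongs to $\Theta$. Then $\Theta^*$ is well-founded exactly when $\Theta$ is.

The universe is the disjoint union of the following parts:

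- infinite sets $Y$, $Z_0$, and $Z_1$;
- for each node $v$, an infinite set $R_v$, a *marker* $m_v$, and a *release* $r_v$;
- a *trap symbol* $p_{x,y}$ for each $x\in R:=\bigcup_vR_v$ and $y\in Y$.

Markers, releases, and strings of $R\cup Y$ are *ordinary*. We use three kinds of languages.

**Stage languages.** A stage language at $v\ne0$ is $P\cup R_v\cup Y$, and a stage language at $v=0$ is $P\cup R_0$. Here $P$ is a finite set of ordinary strings whose marker of largest index is $m_v$. It contains $r_w$ for every $w<v$ other than possibly the parent of $v$.

**Tree languages.** A tree language for $\Theta$ is $E_\Theta\cup B$, where $B\subseteq R$ is arbitrary and

$$E_\Theta=Y\cup\{r_v: v\ge0\}\cup\{m_v:v\in\Theta^*\}.$$

**Trap languages.** Let $x\in R_u$ and $y\in Y$. Let $P$ be a finite set of ordinary strings that omits $r_u$ and contains either both of $x,y$ or neither. Put $i=1$ in the first case and $i=0$ in the second. For each finite $W\subseteq Z_i$, the languages

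$$P\cup\{p_{x,y}\}\cup D,\qquad D\in\mathcal Z_{i,W},$$

are trap languages, where we take $k=2$. We call this family a *trap piece*.

Let $\mathcal C_\Theta$ consist of all stage languages, all trap languages, and the tree languages for $\Theta$. There are countably many stage languages and countably many trap pieces. Each trap piece is closed, and so is the set of tree languages for $\Theta$. Hence $\mathcal C_\Theta$ is $F_\sigma$.

*Proof of Theorem 4.1(a).* We first assign witnesses as in Theorem 2.1. A stage language at $v$ receives $\{m_v\}$. A tree language receives one of its markers other than $m_0$. A trap language receives $p_{x,y}$ and one of its strings in $Z_i$ that comes after all of $W$. If $i=1$, it also receives $x$.

Consider the languages $H$ with $T(H)\subseteq S\subseteq H$. If $S$ contains $p_{x,y}$, they are trap languages with the same value of $i$, determined by whether $x\in S$. They all contain every string of $Z_i$ that comes after all of $S$. If $S$ contains no trap symbol, they all contain $Y$ or they all contain $R_0$, according to whether $S$ has a marker other than $m_0$. The separation width is therefore at most $3$.

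We next describe a generator for replay. A node $v$ is *visited* once the generator has output a fresh string of $R_v$. It is *locked* if it is visited and $r_v$ has not been received. The generator uses the first applicable rule.

1. If a trap symbol $p_{x,y}$ has been received, output a fresh string of $Z_1$ if $x$ or $y$ is trusted, and a fresh string of $Z_0$ otherwise.
2. If no marker has been received, pass.
3. Let $m_v$ be the received marker of largest index. If $v=0$, or if $v$ or its parent is locked, output a fresh string of $R_v$.
4. If some node is locked, pass.
5. Output a fresh string of $Y$.

Markers, releases, and trap symbols are never masked, so those received belong to the target. Once Rule 5 has been used, Rule 3 never applies again: no node is locked, and a marker other than $m_0$ has arrived.

Suppose the target is a stage language at $v$. Eventually $m_v$ is the largest received marker, and if $v=0$, Rule 3 is then always correct. If $v\neq0$, every visited node is at most $v$. So eventually only $v$ and its parent can be locked. All later outputs are fresh strings of $R_v\cup Y$.

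Suppose the target is a tree language for a well-founded $\Theta$. A node other than the root is first visited while its parent is locked. The visited nodes therefore form a subtree of $\Theta^*$. Each node $u$ has finitely many visited children, since their first visits precede the arrival of $r_u$. By König's lemma, only finitely many nodes are visited. After their releases and a marker other than $m_0$ have arrived, Rule 5 applies forever.

Suppose the target is a trap language with symbol $p_{x,y}$, where $x\in R_u$. If $x$ becomes masked, then $u$ is locked forever, so Rule 5 is not used later. It was not used earlier either, since $x$ was output by Rule 3. Thus $x$ and $y$ are never both masked. If $i=1$, one of them eventually becomes trusted. If $i=0$, neither does. Rule 1 therefore eventually outputs distinct fresh strings of $Z_i$, and all but finitely many are correct. □

### 4.3 The Lower Bounds

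For any tree $\Theta$, call a collection $\mathcal D$ *$\Theta$-large* if it contains all stage languages, is comeager in every trap piece, and is comeager in the set of tree languages for $\Theta$.

A node $w$ *occurs* in a set that contains $m_w$, $r_w$, or a string of $R_w$. A history is *blocked at $u$* if all its inputs are ordinary, $r_u$ is not an input, and some output in $R_u$ is not an input.

**Lemma 4.3.** *Suppose $G$ generates a $\Theta$-large collection with replay.*

1. *Some history $\sigma_0$ has all its inputs in $\{m_0\}\cup R_0$ and ends with an unseen output in $R_0$. It is blocked at $0$.*
2. *Let $\sigma$ be blocked at $u$, and let $v$ be a child of $u$ larger than every node occurring in its inputs. Then $\sigma$ can be extended, using inputs from $\{m_v\}\cup\{r_w:w<v\}\cup R_v\cup Y$, to a history that ends with an unseen output in $R_v$. This history is blocked at $v$.*

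*Proof.* For the first assertion, enumerate the stage language $\{m_0\}\cup R_0$, starting with $m_0$, until an output is correct.

For the second, let $x\in R_u$ be an output of $\sigma$ that is not an input. Append $m_v$ and all $r_w$ with $w<v$ and $w\ne u$. Then enumerate $R_v\cup Y$. The whole input sequence enumerates a stage language at $v$. So during the last part, $G$ outputs an unseen string $y\in R_v\cup Y$. Stop at that round. It remains to show that $y\notin Y$.

Suppose $y\in Y$, and let $P$ be the set of inputs so far. It omits $x$, $y$, and $r_u$. Replay $x$ and $y$, and then present $p_{x,y}$. Now continue with an enumeration of a set $D\subseteq Z_0\cup Z_1$. The resulting transcript is a run for both

$$P\cup\{p_{x,y}\}\cup D\qquad\text{and}\qquad P\cup\{x,y,p_{x,y}\}\cup D.$$

For comeager many $D$ in each piece $\mathcal Z_{i,W}$, one of these two languages belongs to the large collection. For such $D$, the outputs of $G$ are eventually unseen strings of $D$. The continuation of $G$ after this fixed prefix therefore contradicts Lemma 4.2, with $k=2$ and $s=1$. □

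**Lemma 4.4.** *If $\Theta$ has an infinite branch, no $\Theta$-large collection is generatable with replay.*

*Proof.* Suppose $G$ generates such a collection $\mathcal D$. Fix an infinite branch of $\Theta$, and call a node *extendible* if its first coordinates follow that branch. Every extendible node has infinitely many extendible children. Fix dense open sets $\mathcal O_1,\mathcal O_2,\dots$ of tree languages for $\Theta$ whose intersection lies in $\mathcal D$.

We maintain a history blocked at an extendible node $u$, and a finite set of banned strings of $R$ that are never used as inputs. The bans include an output in $R_u$. Start with $\sigma_0$ and ban its last output. For $j=1,2,\dots$, proceed as follows.

1. Append and ban strings of $R$ so that every tree language for $\Theta$ that contains the inputs and avoids the bans lies in $\mathcal O_j$.
2. Append the strings of $E_\Theta[j]\setminus\{r_u\}$. The history is still blocked at $u$.
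3. Choose an extendible child $v$ of $u$ larger than all nodes occurring in the inputs or bans. Apply Lemma 4.3, ban the last output, and replace $u$ by $v$.

The node $u$ is different in every iteration, so every string of $E_\Theta$ is eventually presented. The inputs thus enumerate a tree language that lies in every $\mathcal O_j$, and hence in $\mathcal D$. Each iteration produces an output outside this language, a contradiction. □

*Proof of Theorem 4.1(b).* Suppose that every $\mathcal C_\Theta$ with $\Theta$ well-founded lies in a section of $\Phi$. Consider

$$\mathcal A=\{\Theta:\Phi_z\text{ is }\Theta\text{-large for some }z\}.$$

There are countably many stage languages and trap pieces, and the map $(\Theta,B)\mapsto E_\Theta\cup B$ is continuous. By (F2), the set $\mathcal A$ is analytic. It contains every well-founded tree by assumption. By Lemma 4.4, it contains no other tree. This contradicts (F1). □

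*Proof of Theorem 4.1(c).* Each $\mathcal C_\Theta$ has countable depth by Theorem 3.2. Suppose a countable ordinal $\gamma$ bounds these depths.

A *policy* $g$ assigns to each state either a fresh string or a pass. Policies can be encoded by a Borel subset of $2^{\mathbb N}$. Let $\Phi_g$ consist of the languages $H$ for which there are witnesses $(T_H(\alpha))_{\alpha<\gamma}$ and a rank function $\rho_H$ such that:

- (R1) holds for $H$;
- $g$ does not pass at any state where $H$ is active;
- every string chosen by $g$ is admissible for $H$.

Since $\gamma$ is countable, these are Borel conditions on countably many choices. So $\Phi$ is analytic. The sufficiency proof of Theorem 3.2 shows that $g$ generates $\Phi_g$ with replay. That proof also gives, for each collection of depth at most $\gamma$, a policy whose section contains the collection. This contradicts (b).

The depths are therefore unbounded. A system of ranked witnesses restricts to any subcollection, so the union has depth $\omega_1$. □

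*Proof of Theorem 4.1(d).* Let $\Theta=\{\varnothing,(1),(1,1)\}$, and suppose a set-driven $G$ generates $\mathcal C_\Theta$ with replay. We build finite sets $I_0\subseteq I_1\subseteq\cdots$ and a growing set of bans disjoint from them. Let $I_0$ be the input set of $\sigma_0$, with no bans.

Given $I_j$, put $I=I_j\cup E_\Theta[j+1]$. Apply Lemma 4.3 to $\sigma_0$, using a child $v\in\Theta^*$ of the root larger than every node occurring in $I$ or the bans. Append the strings of $I$. The history remains blocked at $v$. Apply the lemma again with a sufficiently large child $w\in\Theta^*$ of $v$. Let $I_{j+1}$ be the resulting input set, and ban the last output. The new inputs from $R$ lie in $R_v\cup R_w$, so they avoid the earlier bans.

The union of the $I_j$ is a tree language. Enumerate it so that each $I_j$ is the input set in some round. Since $G$ is set-driven, it outputs a banned string in each of these rounds with $j\ge1$. This is a contradiction. □

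## 5 UNIVERSAL ADVERSARIES

We now turn to certificates of impossibility. A *universal adversary* for $\mathcal C$ chooses each input from the preceding transcript. For every sequence of outputs, the resulting transcript must be a run for some $L\in\mathcal C$ with infinitely many outputs incorrect for $L$.

For $\mathcal W\subseteq\mathbb N^\omega\times\mathbb N^\omega$, the *Gale–Stewart game* on $\mathcal W$ has players I and II alternately choose $a_0,b_0,a_1,b_1,\dots$. Player I wins if $(a,b)\in\mathcal W$, and player II wins otherwise. *Analytic determinacy* is the statement that one of the players has a winning strategy whenever $\mathcal W$ is analytic.

**Theorem 5.1.** *For every analytic $\mathcal W$, there is a Borel collection $\mathcal C$ of separation width at most $2$ with the following properties. It is generatable with replay if and only if player II has a winning strategy. It has a universal adversary if and only if player I has a winning strategy.*

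In the simulation, the generator makes its moves by choosing which strings to mask. The adversary must report each move by naming a masked string. A false report exposes evidence that allows the generator to win.

*Proof.* Write $\mathcal W=\{(a,b):(a,b,z)\in F\text{ for some }z\in\{0,1\}^\omega\}$, where $F$ is Borel. Take disjoint infinite sets $Y$ and $X_{n,j}$ for $n\ge0$ and $j\in\mathbb N$, and put $X_n=\bigcup_jX_{n,j}$. A *record of length $n$* is a tuple

$$(a_0,e_0,f_0,a_1,\dots,e_{n-1},f_{n-1},a_n),$$

where $a_i\in\mathbb N$ and $e_i,f_i$ are distinct strings of $X_i$. The universe consists of $Y$, the sets $X_n$, and all records of finite length. An infinite record determines a play $(a,b)$ through the rule $e_i\in X_{i,b_i}$.

The collection consists of all sets $L$ of the following two types.

- **Finite type.** The records in $L$ are exactly the prefixes of one record, of some length $n$. Also $X_n\subseteq L$, and $e_i\notin L$ for all $i<n$.
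- **Infinite type.** The records in $L$ are exactly the finite prefixes of one infinite record. Also $Y\subseteq L$, every $e_i$ belongs to $L$, and $(a,b,z)\in F$, where $z_i=1$ exactly when $f_i\in L$.

These conditions are Borel. Give a language of finite type its longest record as a witness. Give a language of infinite type its record of length $1$ together with $e_0$. No language of finite type contains a witness of the second kind. Hence the languages with $T(H)\subseteq S\subseteq H$ either all contain $Y$, or all contain $X_n$, where $n$ is the greatest length of a record in $S$. The separation width is at most $2$.

**From replies to generators.** For a strategy $\pi$ of player II, define a generator $G_\pi$ as follows. It passes until it receives a record. If some received record has a trusted entry $e_i$, it outputs a fresh string of $Y$. Otherwise it takes a longest received record, of length $n$, and outputs a fresh string of $X_{n,\pi(a_0,\dots,a_n)}$.

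We claim that if $G_\pi$ fails on a run for $L\in\mathcal C$, then $L$ has infinite type and its play follows $\pi$. Records are never masked, so all received records belong to $L$. If $L$ has finite type, no $e_i$ becomes trusted, and the outputs eventually lie in the correct set $X_n$. If $L$ has infinite type and some $e_i$ becomes trusted, the outputs eventually lie in $Y$. Failure therefore requires that $L$ have infinite type and that every $e_n$ be masked. The only masked strings of $X_n$ lie in $X_{n,\pi(a_0,\dots,a_n)}$, which proves the claim.

The play of a language of infinite type belongs to $\mathcal W$. So if $\pi$ is winning for II, then $G_\pi$ generates $\mathcal C$ with replay.

Now suppose there is a universal adversary. For $b\in\mathbb N^\omega$, run it against $G_\pi$, where $\pi$ always makes $b_n$ its $n$th reply. By the claim, the received records determine a play $(a,b)\in\mathcal W$. The value $a_n$ appears in the first received record of length at least $n$. Until that record arrives, the generator consults only $b_0,\dots,b_{n-1}$. Thus $a_n$ depends only on these values, and $b\mapsto a$ is a winning strategy for I.

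**From moves to adversaries.** Consider an adversary that works in phases and is given $a_n$ at the start of phase $n$. It first presents the record $(a_0,e_0,f_0,\dots,a_n)$ and the next string of $Y$. In each later round of the phase, it checks whether the latest output is an unseen string of $X_n$. If so, it replays that string and *sets it aside*. Otherwise it presents the first unseen string of $X_n$. The phase ends once three strings $e_n,f_n,g_n$ have been set aside. The string $e_n$ then determines $b_n$.

Let $P$ be the set of all inputs that are not set aside. There are two situations in which the generator fails.

- Suppose phase $n$ never ends. The transcript is then a run for $P\cup X_n$, which has finite type. Eventually all unseen strings of this language lie in $X_n$, but only finitely many outputs are unseen strings of $X_n$.
- Suppose all phases end and $(a,b,z)\in F$ for some $z$. The transcript is then a run for $P\cup\{e_n:n\ge0\}\cup\{f_n:z_n=1\}$, which has infinite type. Every $g_n$ is an output outside this language.

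Against a successful generator, all phases must end and $(a,b)\notin\mathcal W$. The replies $b_n$ then form a winning strategy for II. If instead I has a winning strategy, using it to choose the $a_n$ guarantees that one of the two situations occurs. This gives a universal adversary. □

**Corollary 5.2.** *Without replay, every Borel collection has a generator or a universal adversary. The same statement with replay is equivalent, over ZFC, to analytic determinacy.*

*Proof.* View the interaction as a Gale–Stewart game in which the adversary is player I. Winning strategies are exactly universal adversaries and successful generators. Without replay, the target is the set of all inputs, so the payoff set is Borel. Every Borel game is determined (Martin, 1975).

With replay, the payoff condition says that there exists $L\in\mathcal C$ for which the transcript is a run with infinitely many errors. This condition is analytic, so analytic determinacy implies the statement. Theorem 5.1 gives the converse. □

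Analytic determinacy follows from the existence of a measurable cardinal (Martin, 1970). It implies that $0^\#$ exists (Harrington, 1978), so it fails in Gödel's constructible universe. In that universe, some Borel collection is not generatable with replay, yet no single adversary defeats all generators.

## A RANDOMIZATION

Anonymous (2026) showed that randomization does not help non-uniform generation with replay when success must be almost sure. In this appendix, we consider generation in the limit and permit a small probability of failure.

The target $L$ is fixed before the interaction. The adversary may adapt to the outputs, and it must produce a run for $L$. A generator *has success probability $s$* if, for every target and every such adversary, it makes finitely many errors with probability at least $s$.

**Theorem A.1.**

(a) *If $\mathcal C$ has separation width at most some integer $k$, then for every $\delta>0$ it has a generator with success probability $1-\delta$ under replay.*

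(b) *There is a collection, generatable without replay, whose optimal success probability under replay is exactly $1/2$.*

Part (a) applies to every collection in Theorem 5.1, including those that have no deterministic generator.

*Proof of (a).* Assume $k\ge1$, and fix witnesses of size at most $k$ as in Theorem 2.1. In round $t$, let $A$ be the trusted set. If no $H$ satisfies $T(H)\subseteq A\subseteq H$, pass. Otherwise output a uniformly random string among the first $\lceil k2^t/\delta\rceil$ unseen strings in the intersection of these languages.

Given any history, this output masks a string of $T(L)$ with probability at most $\delta2^{-t}$. So with probability at least $1-\delta$, no string of $T(L)$ is ever masked. On this event, eventually $T(L)\subseteq A\subseteq L$, and every later output is correct. □

*Proof of (b).* The universe consists of disjoint infinite sets $R,Z_0,Z_1,\dots$, and a symbol $p_{F,k}$ for each finite $F\subseteq R$ and each $k\ge2$. The collection contains $R$. It also contains every set $L$ that has exactly one symbol $p_{F,k}$ and for which $Z_i\setminus L$ is finite, where $i=|L\cap F|\bmod k$.

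Without replay, output fresh strings of $R$ until a symbol arrives. Afterwards, output fresh strings of $Z_i$ with $i=|S_t\cap F|\bmod k$. With replay, toss a fair coin. On heads, output fresh strings of $R$ forever. On tails, pass until a symbol arrives and then follow the rule above. This gives success probability $1/2$.

Suppose $G$ has success probability $1/2+2\varepsilon$ with $\varepsilon>0$. Choose $k>1/\varepsilon$. Choose $m$ so that a sum of $m$ fair bits takes each residue modulo $k$ with probability between $2/(3k)$ and $4/(3k)$.

For the target $R$, consider an adversary that works in blocks. Block $j$ presents the $j$th string of $R$ and then replays the latest output for $m$ rounds. If the replayed outputs are correct, they are $m$ distinct strings of $R\setminus R[j]$. Hence there are an integer $n$ and a finite $F\subseteq R\setminus R[n]$ for which the following event $\mathcal E$ has probability at least $1/2$: the set $M$ of strings replayed in block $n$ is an $m$-element subset of $F$.

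Define a generator $G'$ on $Z_0\cup\dots\cup Z_{k-1}$ as follows. It simulates $G$ on the first $n$ blocks. It then supplies $p_{F,k}$, followed by a uniformly random subset $J\subseteq F\setminus M$ in increasing order. After that, it forwards its own inputs to $G$ and copies the outputs.

Fix $D$ in a piece $\mathcal Z_{i,W}$, and fix an enumeration of $D$. Consider a second experiment in which $J$ is replaced by $I\setminus M$. Here $I$ is chosen in advance, uniformly among the subsets of $F$ with $|I|\equiv i\pmod k$. For each $I$, the transcript is a run for the language

$$R[n]\cup I\cup\{p_{F,k}\}\cup D,$$

which belongs to the collection. So in the second experiment, with probability at least $2\varepsilon$, the event $\mathcal E$ holds and the outputs are eventually unseen strings of $D$.

Condition on any execution of the first $n$ blocks for which $\mathcal E$ holds. By Bayes' rule and the choice of $m$, each value of $I\setminus M$ has at most twice its probability under the uniform distribution on subsets of $F\setminus M$. The two experiments are otherwise identical. Thus $G'$ succeeds with probability at least $\varepsilon>1/k$ on every enumeration of every language in every piece. This contradicts Lemma 4.2. □
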